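# Near Age-Optimal Information Updates in Multihop Networks with Arbitrary Topology and NBU Transmission Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** The preemptive Last-Generated First-Served (LGFS) policy is known to minimize the age of information in any interference-free multihop network with exponential transmission times. For New-Better-than-Used (NBU) transmission times, the published guarantee against all causal policies covers only trees, and its additive gap is linear in the depth. We treat a single flow with arbitrary topology, arbitrary arrival times, and independent NBU transmission times. Our policy is preemptive LGFS with a minimum spacing between the packets that leave the gateway. If restarting a transmission costs at most $\delta$ in stochastic order, a suitable spacing keeps the average age of every node within $4\delta+6\sqrt{\delta\sigma}$ of that node's own optimum. Here $\sigma$ is the largest standard deviation of a first-passage time from the gateway. When $\delta/\sigma$ is small, no causal policy can guarantee a gap of smaller order. For general NBU distributions with means at most $\ell$, and all nodes within $n$ hops of the gateway, a suitable spacing gives a gap of $O(\ell\, n^{1/4}\sqrt{1+\ln n})$. Both upper bounds hold for every time horizon and every non-decreasing 1-Lipschitz age penalty.

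## I. Introduction

A monitor that acts on remote measurements needs them to be recent. The *age of information* [1], [2] quantifies this need: it equals $t-U(t)$, where $U(t)$ is the generation time of the newest update held at time $t$.

Bedewy, Sun, and Shroff [3] proved that, with exponential transmission times, preemptive LGFS stochastically minimizes the age processes of an arbitrary network. The resulting age was computed for lines in [5], and was identified with a first-passage time on general graphs in [6], [7]. The exponential assumption matters. If transmission times are constant and fresh packets arrive faster than they can be sent, preemptive LGFS never delivers anything.

The closest result for other distributions is Theorem 2 of the journal version [4]. It assumes NBU transmission times and one incoming link per node. If the links on the route to a node have means $m_1,\dots,m_k$, then non-preemptive LGFS is within $m_1+2(m_2+\dots+m_k)$ of the optimal average age at that node. Remark 1 of [4] explains the obstacle on general graphs: the fastest route changes from packet to packet. The results of [3], [4] for general distributions on general graphs compare only non-preemptive work-conserving policies. Other work evaluates fixed renewal updating rules [8], or optimizes preemption on a single link [9]–[11].

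In this paper we allow any topology and compare with all causal policies. Our contributions are as follows.

- For NBU links with restart cost at most $\delta$ (Definition 3), one policy is within $4\delta+6\sqrt{\delta\sigma}$ of the optimum at all nodes simultaneously (Theorem 1). Exponential links have $\delta=0$, and there we recover the optimality in [3] for the age at each node and time.
- For small $\delta/\sigma$, the order $\sqrt{\delta\sigma}$ is the best possible. There is a network in which every causal policy loses this much at some node (Theorem 2).
- For all NBU links with means at most $\ell$, the gap is $O(\ell\, n^{1/4}\sqrt{1+\ln n})$ in any network of depth $n$ (Theorem 3). This removes the tree restriction of [4] and makes the gap sublinear in the depth.

The main new step is to observe each packet on its own clock, with fresher packets shifted further ahead. On these clocks, each preemption is paid for by the shift of the packet that causes it, whichever route that packet took.

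Several other ingredients are borrowed. Waiting at the source appears in [12], and on one link our spacing rule resembles the threshold preemption of [10]. Comparing ages through the arrival times of fresh packets follows [4]. Our coupling is a form of the total hazard construction [13], [14]. Our variance bound is an NBU version of bounds of Kesten [15] and Aldous [16, Proposition 7].

## II. Model and Formulation

### A. Notations and Definitions

We write $x^+=\max\{x,0\}$ and $\mathbb E[X;A]=\mathbb E[X\mathbf 1_A]$. For a positive random variable $X$, let $\bar F(t)=\mathbb P\{X>t\}$. Its cumulative hazard is $R(t)=-\ln\bar F(t)\in[0,\infty]$.

**Definition 1 (Stochastic ordering).** $X\le_{\rm st}Y$ if $\mathbb P\{X>t\}\le\mathbb P\{Y>t\}$ for all $t$.

**Definition 2 (NBU).** $X$ is NBU if $\bar F(a+w)\le\bar F(a)\bar F(w)$ for all $a,w\ge0$, that is,
$$R(a)+R(w)\le R(a+w).\tag{1}$$

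**Definition 3 (Restart cost).** $X$ has restart cost at most $\delta\ge0$ if, for all $a,w\ge0$,
$$R(a+w)\le R(a)+R(w+\delta).\tag{2}$$

Condition (2) says that a new transmission is stochastically no longer than $\delta$ plus the remainder of an ongoing one. The following distributions satisfy both (1) and (2):

- an exponential time, with $\delta=0$;
- a fixed overhead $\delta$ plus an exponential time;
- a geometric number of slots of length $\delta$;
- any NBU time bounded by $\delta$.

### B. Network Model

The network is a finite directed graph $\mathcal G(\mathcal V,\mathcal L)$, possibly with cycles, in which every node is reachable from the gateway $0$. All links can be active at once. Packet $l$ is generated at time $s_l\ge0$ and reaches the gateway at time $a_{l0}\ge s_l$. These times are arbitrary and may be out of order. We require only that each bounded interval contain finitely many arrivals. Let $\mathcal I$ denote the graph together with these times. All probabilities are for a fixed $\mathcal I$.

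Each transmission attempt on link $e$ needs an amount of service distributed as $X_e>0$, with finite mean $m_e$ and cumulative hazard $R_e$. These requirements are independent across attempts and links. The distributions may differ between links.

Let $(W_e)_{e\in\mathcal L}$ be independent, with $W_e$ distributed as $X_e$. The *first-passage time* to node $j$ is
$$D_j=\min_{\text{paths }\gamma\text{ from }0\text{ to }j}\ \sum_{e\in\gamma}W_e .$$
It is the time needed to reach $j$ when a single packet is flooded through an empty network. Let $\mu_j$ and $\sigma_j$ be its mean and standard deviation, and let $\sigma=\max_j\sigma_j$.

### C. Scheduling Policy

A link $(u,v)$ serves at most one attempt at a time. It may start an attempt with any packet that $u$ has received. It may also idle, resend a packet, or suspend, resume, or abandon an attempt. An attempt delivers its packet when its accumulated service reaches its requirement.

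The set $\Pi$ of *causal* policies consists of those that act on the past of the whole network and take finitely many actions in bounded time. They may be centralized and randomized, have unlimited buffers, and know $\mathcal I$ in advance. They do not know the requirement of an unfinished attempt.

### D. Performance Metric

Let $U_{j,\pi}(t)$ be the largest generation time among the packets received by node $j$ up to time $t$ under policy $\pi$, or $0$ if there are none. The age is $\Delta_{j,\pi}(t)=t-U_{j,\pi}(t)$. The gateway process $U_0$ does not depend on $\pi$, and we set $U_0(t)=0$ for $t<0$.

Let $\mathcal H$ be the set of non-decreasing 1-Lipschitz functions on $[0,\infty)$. For $h\in\mathcal H$, the average age penalty is
$$J_{j,\pi}(h,T)=\frac1T\int_0^T\mathbb E\,h(\Delta_{j,\pi}(t))\,dt .$$
The choice $h(x)=x$ gives the time-average age. We measure a policy by
$$\mathrm{Gap}_j(\pi)=\sup_{T>0,\ h\in\mathcal H}\Big[J_{j,\pi}(h,T)-\inf_{\pi'\in\Pi}J_{j,\pi'}(h,T)\Big].$$
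The competitor $\pi'$ may thus be tailored to the node, the horizon, and the penalty.

## III. Near Age-Optimality Results

We first treat links with bounded restart cost, for which we find the worst-case order of the gap. We then treat all NBU distributions.

### A. NBU Distributions with Bounded Restart Cost

We use the following policy, denoted by $P_L$.

> **Algorithm 1: Preemptive LGFS with spacing $L\ge0$.**
>
> 1. The gateway stores its freshest packet. It *launches* this packet as soon as the packet is fresher than all those launched before and at least $L$ time units have passed since the previous launch, if any.
> 2. Every other node *accepts* a received packet if it is fresher than all those received before, and drops it otherwise. Among simultaneous receptions, only the freshest is considered.
> 3. When a node launches or accepts a packet, each of its outgoing links abandons any unfinished attempt and starts sending that packet. After a delivery, the link idles.

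The policy needs one packet of storage at the gateway. It needs no link queues, feedback, or synchronization. Policy $P_0$ is the preemptive LGFS policy of [3] with stale packets dropped.

**Theorem 1.** *Suppose that every $X_e$ is NBU and has restart cost at most $\delta$. Then for all $\mathcal I$, all $L>0$ with $L\ge4\delta$, and all nodes $j$,*
$$\mathrm{Gap}_j(P_L)\le L+\frac{8\delta\sigma_j}{L}.\tag{3}$$
*The choice $L=4\delta+3\sqrt{\delta\sigma}$ gives*
$$\max_j\mathrm{Gap}_j(P_L)\le4\delta+6\sqrt{\delta\sigma}.\tag{4}$$
*If $\delta=0$, then $\Delta_{j,P_0}(t)\le_{\rm st}\Delta_{j,\pi}(t)$ for all $j$, $t$, and $\pi\in\Pi$.*

*Proof.* See Appendix A. ∎

The topology enters (3) only through $\sigma_j$. If $\sigma=O(\delta)$, the gap is $O(\delta)$ however deep the network is. If the topology is unknown and $\delta>0$, the choice $L=4\delta$ gives a gap of at most $4\delta+2\sigma_j$.

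The next theorem shows that the square root in (4) cannot be avoided by any policy.

**Theorem 2.** *There are absolute constants $c_0,c_1>0$ and a fixed graph with the following property. Whenever $0<\delta\le c_0\sigma$, there are periodic arrivals, and NBU transmission times with restart cost at most $\delta$ and $\max_j\sigma_j=\sigma$, such that*
$$\max_j\mathrm{Gap}_j(\pi)\ge c_1\sqrt{\delta\sigma}\qquad\text{for every }\pi\in\Pi .$$
*This loss occurs for the time-average age at every sufficiently long horizon.*

*Proof.* See Appendix B. ∎

An arbitrarily small overhead can therefore rule out a policy that is optimal at all nodes. In particular, the joint stochastic ordering of [3] does not extend to NBU links.

### B. General NBU Distributions

Some NBU distributions, such as Erlang distributions of order at least two, have no finite restart cost. The same policy handles them with a slightly larger spacing.

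**Theorem 3.** *Suppose that every $X_e$ is NBU with $m_e\le\ell$. Then $\sigma_j^2\le4\ell\mu_j$ for all $j$. Let $n\ge1$ satisfy $\max_j\mu_j\le n\ell$, which holds if every node is within $n$ hops of the gateway. Set*
$$\beta=\ell(4+\ln n),\qquad L=4\beta+3\big(2\beta\ell\sqrt n\big)^{1/2}.$$
*Then for all generation and arrival times,*
$$\max_j\mathrm{Gap}_j(P_L)\le5\ell(4+\ln n)+9\ell\,n^{1/4}\sqrt{4+\ln n}.\tag{5}$$

*Proof.* See Appendix C. ∎

The bound does not depend on the number of nodes, links, or routes. By (12) below, the age at node $j$ under any policy is stochastically at least $\min\{t,D_j\}$, so its long-run average is at least $\mu_j$. Hence, at every node with $\mu_j$ of order $n\ell$, the long-run average age of $P_L$ is within a factor $1+O(n^{-3/4}\sqrt{1+\ln n})$ of the optimum.

## IV. Numerical Examples

The table evaluates the bounds, rounded up, for networks of depth $n$ whose links all have mean $1$. It uses $\sigma\le2\sqrt n$ from Theorem 3. The entries are values of the proved bounds, not simulations.

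| Transmission times | Topology | Bound | $n=10$ | $n=10^2$ | $n=10^4$ |
|---|---|---|---|---|---|
| Any NBU | Tree | [4] | 19 | 199 | 19999 |
| Any NBU | Any | (5) | 72 | 127 | 394 |
| Uniform on $[0,2]$ | Any | (4) | 30 | 46 | 128 |
| $0.01$ plus exponential | Any | (4) | 1.6 | 2.8 | 8.6 |

The bound of [4] can be smaller on shallow trees, and its policy needs no preemption. The new bounds are much smaller for deep networks and for nearly memoryless links.

## V. Conclusion

Spacing the packets at the gateway makes preemptive LGFS near age-optimal on every topology with NBU links. When the restart cost $\delta$ is small relative to $\sigma$, the best worst-case guarantee for all nodes at once is $\Theta(\sqrt{\delta\sigma})$. We do not know whether the exponent $1/4$ in Theorem 3 can be lowered, since the example in Theorem 2 has fixed depth.

## Appendix A: Proof of Theorem 1

For $x>0$, define
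$$A_{j,\pi}(x)=\inf\{t:U_{j,\pi}(t)\ge x\},\qquad a(x)=\inf\{t:U_0(t)\ge x\}.$$
The theorem follows from two bounds on these times.

**Lemma 4.** *If every $X_e$ is NBU, then $A_{j,\pi}(x)\ge_{\rm st}a(x)+D_j$ for all $\pi\in\Pi$, $j$, and $x>0$.*

**Lemma 5.** *Under the conditions of (3), if $a(x)<\infty$, then*
$$\mathbb E\,A_{j,P_L}(x)\le a(x)+\mu_j+L+8\delta\sigma_j/L .$$

Both rest on one coupling. Consider a system of attempts with independent requirements as in Section II. Attempt $k$ has accumulated service $y_k(t)$, which is continuous, non-decreasing, and zero at $t=0$. Finitely many attempts are served in bounded time. Here we allow several attempts on one link to be served at once.

Call the system *non-anticipating* if the completions so far, together with randomness independent of the requirements, determine all services until the next completion. Each attempt is declared marked or unmarked when it starts, using the same information. Let $\tau_e$ be the first completion time of a marked attempt on link $e$, and let
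$$H_e(t)=\sum_{k\text{ marked, on }e}R_e(y_k(t)).$$

**Lemma 6.** *A non-anticipating system can be constructed jointly with independent unit-mean exponential variables $(\zeta_e)_{e\in\mathcal L}$ so that*
$$H_e(t)<\zeta_e\ \text{ for }t<\tau_e,\qquad H_e(\tau_e)\ge\zeta_e\ \text{ if }\tau_e<\infty.\tag{6}$$

*Proof.* We construct the system from one completion epoch to the next. Let $t_0$ be such an epoch, or $0$. Call a link *pending* if $\tau_e>t_0$. The induction hypothesis is that, given the history, the excesses $\zeta_e-H_e(t_0)$ of the pending links are independent unit-mean exponentials. It holds at time $0$.

In the original system, given the history, the unfinished requirements are independent, each conditioned to exceed its accumulated service. Continue all services as planned, as if nothing completed. For a pending link, let $\xi_e$ be the first time at which a marked attempt would reach its requirement. The $\xi_e$ are conditionally independent of each other and of all remaining attempts, and
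$$\mathbb P\{\xi_e>t\mid\text{history}\}=\exp\big(-H_e(t)+H_e(t_0)\big).$$
The function $H_e$ is non-decreasing and right-continuous. We therefore obtain the correct law by setting $\xi_e=\inf\{t:H_e(t)\ge\zeta_e\}$. Using separate randomness, draw the set of attempts that would finish at $\xi_e$ from its conditional law, and likewise the would-be completion times of the remaining attempts.

The next epoch $t_1$ is the earliest would-be completion, and only the completions at $t_1$ enter the history. For a link that is still pending, the new history reveals only that $\zeta_e>H_e(t_1)$. Memorylessness gives the induction hypothesis at $t_1$. The epochs do not accumulate, and (6) holds by construction. ∎

Whenever Lemma 6 is used, we take
$$W_e=\inf\{w:R_e(w)\ge\zeta_e\}$$
and compute $D_j$ from these weights. By right-continuity,
$$w<W_e\iff R_e(w)<\zeta_e.\tag{7}$$
Hence the $W_e$ are independent and distributed as the $X_e$.

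*Proof of Lemma 4.* Mark the attempts whose packets were generated at or after time $x$, and write $A_u=A_{u,\pi}(x)$. On a link $e=(u,v)$, the marked attempts receive total service at most $(t-A_u)^+$ by time $t$. By (1), $H_e(t)\le R_e((t-A_u)^+)$. Then (6) and (7) give $\tau_e\ge A_u+W_e$.

For $v\ne0$, $A_v$ is the minimum of $\tau_e$ over the links entering $v$. If $A_j<\infty$, follow minimizing links backwards from $j$. The times strictly decrease, so we reach node $0$. Summing along this path gives $A_j\ge a(x)+D_j$. ∎

We now turn to $P_L$, whose launch times are deterministic. Fix a launched packet, call it packet $0$, and take its launch as the time origin. Number the later launches $1,2,\dots$. Packet $i$ is launched at a time $r_i\ge iL$, and larger indices are fresher. Packets launched earlier never affect these packets, so we ignore them.

Let $B_i(u)$ be the first time at which node $u\ne0$ has a packet with index at least $i$, and let $B_i(0)=r_i$. These times are infinite if there is no packet $i$, and they are non-decreasing in $i$. Apply Lemma 4 to the input in which each launched packet arrives at its launch time. This gives
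$$B_i(j)\ge_{\rm st}iL+D_j.\tag{8}$$
For $b\ge0$, define
$$Z_b(u)=\inf_{i\ge0}\,\big(B_i(u)-ib\big).$$

Fix $\beta$ with $0\le\beta<L$, or with $\beta=L=0$. In the *shifted system*, whatever happens to packet $i$ at real time $s$ is recorded at time $s-i\beta$. All attempts are marked. Since $r_i-i\beta$ is non-negative and tends to infinity, finitely many attempts are served in bounded shifted time.

The shifted system is non-anticipating. To see this, consider the service of packet $i$ on link $(u,v)$ up to real time $t+i\beta$. It depends only on its own completion and on the arrivals at $u$, up to that real time, of packets $i'\ge i$. Each such arrival is either a deterministic launch or a completion recorded at a shifted time at most $t-(i'-i)\beta\le t$.

We may therefore apply Lemma 6 to the shifted system. In the next lemma, $t$, $\tau_e$, and $H_e$ refer to shifted time. Note that $Z_\beta(0)=0$, and that $Z_\beta(v)\le\tau_e$ for every link $e=(u,v)$.

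**Lemma 7.** *If every link has restart cost at most $\beta$, then $Z_\beta(j)\le D_j$ for all $j$ in this coupling.*

*Proof.* Fix $e=(u,v)$ with $Z_\beta(u)<\infty$, and a time $t$ with $Z_\beta(u)\le t<\tau_e$.

Let $i_1$ be the largest index attaining $Z_\beta(u)$. Then $B_{i_1+1}(u)>B_{i_1}(u)+\beta$, so packet $i_1$ itself is accepted (or launched) at $u$ at real time $q_1=B_{i_1}(u)$. Let $i_2<i_3<\cdots$ be the packets accepted at $u$ afterwards, at real times $q_2<q_3<\cdots$. If this list ends, set the next $q_k$ to $\infty$. Define
$$d_k=q_{k+1}-q_k,\qquad z_k=t+i_k\beta-q_k .$$
Then $z_1=t-Z_\beta(u)\ge0$ and $d_1>\beta$.

Let $p$ be the first index with $d_p>z_p$. It exists because either the list ends or $z_k\to-\infty$. For $k<p$, we have $d_k\le z_k$ and
$$z_{k+1}=z_k-d_k+(i_{k+1}-i_k)\beta\ \ge\ z_k-d_k+\beta.\tag{9}$$
Nothing has completed on $e$ by shifted time $t$. So by that time packet $i_k$ has received service $d_k$ for $k<p$, and packet $i_p$ has received service $z_p$. Thus
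$$H_e(t)\ge\sum_{k<p}R_e(d_k)+R_e(z_p).\tag{10}$$
By (2) and (9), for $k<p$,
$$R_e(z_k)\le R_e(d_k)+R_e(z_k-d_k+\beta)\le R_e(d_k)+R_e(z_{k+1}).$$
Chaining these inequalities and using (10) and (6), we get $R_e(z_1)\le H_e(t)<\zeta_e$. By (7), $t-Z_\beta(u)<W_e$.

Since $t$ was arbitrary, $Z_\beta(v)\le\tau_e\le Z_\beta(u)+W_e$. Summing along a shortest path to $j$ proves the lemma. ∎

The next lemma returns from shifted time to real time. It does not use (2).

**Lemma 8.** *Suppose that every $X_e$ is NBU, that $L>0$ and $L\ge4\beta$, and that $\mathbb EZ_\beta(j)\le\mu_j+\varepsilon$ for some $\varepsilon\ge0$. Then*
$$\mathbb EB_0(j)\le\mu_j+2\varepsilon+8\beta\sigma_j/L .$$

*Proof.* We drop the argument $j$ from $B_i$ and $Z_b$. Let $b=L/2$. We first show that
$$\mathbb EZ_b\ge\mu_j-2\sigma_j.\tag{11}$$
Put $g=\lfloor\sigma_j/b\rfloor+1$, so that $(g-1)b\le\sigma_j<gb$. For $kg\le i<(k+1)g$, monotonicity gives
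$$B_i-ib\ge(B_{kg}-kgL)+kgb-(g-1)b .$$
Therefore
$$\mu_j-Z_b\le\sigma_j+\sum_{k\ge0}\big(\mu_j-(B_{kg}-kgL)-kgb\big)^+ .$$
Let $V=(\mu_j-D_j)^+$. By (8), the $k$-th term has mean at most $\mathbb E(V-kgb)^+$. For $k=0$, this is $\frac12\mathbb E|D_j-\mu_j|\le\sigma_j/2$. Comparison with an integral gives $\sum_{k\ge1}(V-kgb)^+\le V^2/(2gb)$, whose mean is at most $\sigma_j/2$. This proves (11).

Now let $\lambda=\beta/b\le1/2$. For every $i$,
$$B_i-i\beta=(1-\lambda)B_i+\lambda(B_i-ib)\ge(1-\lambda)B_0+\lambda Z_b .$$
Take the infimum over $i$ and then expectations. By (11),
$$(1-\lambda)(\mathbb EB_0-\mu_j)\le\varepsilon+2\lambda\sigma_j .$$
The claim follows because $1-\lambda\ge1/2$ and $\lambda=2\beta/L$. ∎

*Proof of Lemma 5.* The gateway launches a packet with generation time at least $x$ no later than $a(x)+L$. Take it as packet $0$. Then $A_{j,P_L}(x)\le a(x)+L+B_0(j)$. Apply Lemmas 7 and 8 with $\beta=\delta$ and $\varepsilon=0$. ∎

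*Proof of Theorem 1.* Define $\Delta^*_j(t)=t-U_0(t-D_j)$. For $0<x\le t$,
$$\{\Delta_{j,\pi}(t)>t-x\}=\{A_{j,\pi}(x)>t\},\qquad\{\Delta_j^*(t)>t-x\}=\{a(x)+D_j>t\}.$$
Both ages lie in $[0,t]$, so Lemma 4 gives
$$\Delta^*_j(t)\le_{\rm st}\Delta_{j,\pi}(t)\qquad\text{for all }\pi\in\Pi.\tag{12}$$
Let $\Gamma=L+8\delta\sigma_j/L$. Then
$$\int_0^T\big(\mathbb E\Delta_{j,P_L}(t)-\mathbb E\Delta_j^*(t)\big)dt=\int_0^T\!\!\int_x^T\big(\mathbb P\{A_{j,P_L}(x)>t\}-\mathbb P\{a(x)+D_j>t\}\big)\,dt\,dx\le T\,\Gamma.\tag{13}$$
Indeed, the integrand is non-negative by Lemma 4. Its integral over all $t\ge0$ is at most $\Gamma$ by Lemma 5, and it vanishes if $a(x)=\infty$.

For $h\in\mathcal H$, both $h(y)$ and $y-h(y)$ are non-decreasing. Applying (12) first to $\pi$ and then to $P_L$ gives
$$\mathbb Eh(\Delta_{j,P_L}(t))-\mathbb Eh(\Delta_{j,\pi}(t))\le\mathbb Eh(\Delta_{j,P_L}(t))-\mathbb Eh(\Delta^*_j(t))\le\mathbb E\Delta_{j,P_L}(t)-\mathbb E\Delta^*_j(t).$$
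Together with (13), this proves (3). Substituting the stated $L$ gives (4) when $\delta>0$.

If $\delta=0$, take $\beta=L=0$. The gateway adds no delay, and Lemma 7 gives $B_0(j)=Z_0(j)\le D_j$. With Lemma 4, this shows that $A_{j,P_0}(x)$ has the law of $a(x)+D_j$. Hence $\Delta_{j,P_0}(t)$ has the law of $\Delta_j^*(t)$, and (12) proves the remaining claims. ∎

## Appendix B: Proof of Theorem 2

By scaling time, we may take $\sigma=1$. We make no attempt to optimize constants. Let
$$\kappa=1/2000,\qquad K=\kappa^{-4},\qquad\theta=\kappa\sqrt\delta,$$
and assume $\delta$ is small enough that $\theta\le1/(4K)$.

The network has the gateway, relays $1,\dots,K$, and a collector $c$. Each link $(0,k)$ takes $\delta$ plus a unit-mean exponential time. Each link $(k,c)$ takes exactly $\delta$. Packets are generated at times $\delta,2\delta,\dots$ and reach the gateway immediately. All links are NBU with restart cost at most $\delta$, and
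$$\mu_k=1+\delta,\quad\sigma_k=1,\qquad\mu_c=1/K+2\delta,\quad\sigma_c=1/K.$$
Write $J_{j,\pi}$ for the time-average age over $[0,T]$. The collector benefits from frequent restarts on the first hop, while the relays pay for them. The following lemma quantifies this conflict.

**Lemma 9.** *Uniformly over $\pi\in\Pi$, as $T\to\infty$,*
$$\frac{\kappa^2}{K}\sum_{k=1}^K(J_{k,\pi}-1)+\Big(J_{c,\pi}-\frac1K\Big)\ge\frac{\theta}{81}-O(1/T).$$

*Proof.* Call link $(0,k)$ *ready* when it is serving an attempt that has already received $\delta$ service. By memorylessness, we can generate the deliveries from independent unit-rate Poisson processes $N_1,\dots,N_K$: a point of $N_k$ causes a delivery exactly when link $(0,k)$ is ready.

When the link is ready, let $\psi_k(t)$ be the time since its current attempt first started. Otherwise let $\psi_k(t)=\infty$. Let $C_k(t)$ be the time since the last point of $N_k$, or $t$ if there is none. Let $C(t)=\min_kC_k(t)$.

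Consider a point $s$ of $N_k$. A packet delivered at $s$ was generated by time $s-\psi_k(s^-)$. Every packet delivered to relay $k$ earlier was generated by time $s-C_k(s^-)$. So from $s$ until the next point of $N_k$,
$$\Delta_{k,\pi}(t)\ge C_k(t)+\min\{\psi_k(s^-),C_k(s^-)\}.$$
The collector is never fresher than the freshest relay. So from $s$ until the next point of any of the processes,
$$\Delta_{c,\pi}(t)\ge C(t)+\min\{\psi_k(s^-),C(s^-)\}.$$
Given the past, these two periods have mean lengths $1$ and $1/K$. Cutting them off at $T$ reduces each mean by at most $\exp(-(T-s))$. Also, $\mathbb EC_k(t)=1-\exp(-t)$ and $\mathbb EC(t)=(1-\exp(-Kt))/K$. Summing over the points with the compensation formula for Poisson processes gives
$$TJ_{k,\pi}\ge T+\int_0^T\mathbb E\min\{\psi_k,C_k\}\,dt-O(1),$$
$$TJ_{c,\pi}\ge\frac TK+\frac1K\sum_{k}\int_0^T\mathbb E\min\{\psi_k,C\}\,dt-O(1).$$
Put $\varphi_k=\kappa^2\min\{\psi_k,C_k\}+\min\{\psi_k,C\}$ and $w=1/K$. It suffices to show that $\mathbb E\int_I\varphi_k\,dt\ge w\theta/81$ for each $k$ and each interval $I=[t_0,t_0+w]$ with $t_0\ge1$.

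With probability at least $\exp(-3)$, the process $N_k$ has no point in $[t_0-1,t_0+w]$ and the other processes have none in $[t_0-w,t_0+w]$. On this event, $C_k\ge1$ and $C\ge w\ge\theta$ throughout $I$. There are two cases.

*Case 1: $\psi_k>\theta$ on at least half of $I$.* Then $\int_I\varphi_k\,dt\ge w\theta/2$.

*Case 2: $\psi_k\le\theta$ on more than half of $I$.* Then $\psi_k\le\theta$ on a subset of $[t_0+\theta,t_0+w]$ of measure at least $w/4$. One attempt accounts for at most $\theta$ of this measure, so at least $w/(4\theta)$ attempts are involved. Each of them started within $I$ and received its first $\delta$ units of service within $I$. During that service, $\psi_k=\infty$ and $\varphi_k\ge\kappa^2$. Hence
$$\int_I\varphi_k\,dt\ge\frac{\kappa^2\delta w}{4\theta}=\frac{w\theta}4 .$$

Since $4\exp(3)<81$, the lemma follows. ∎

*Proof of Theorem 2.* Let $J_j^{\rm opt}=\inf_{\pi}J_{j,\pi}$. In this network $\Delta_j^*(t)\le D_j+\delta$. Apply (13) to each node separately, with $L=4\delta+3\sqrt{\delta\sigma_j}$. This gives
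$$J_k^{\rm opt}\le1+6\sqrt\delta+7\delta,\qquad J_c^{\rm opt}\le\frac1K+6\kappa^2\sqrt\delta+7\delta .$$
Combining these bounds with Lemma 9,
$$\frac{\kappa^2}K\sum_k\big(J_{k,\pi}-J_k^{\rm opt}\big)+\big(J_{c,\pi}-J_c^{\rm opt}\big)\ge\kappa\sqrt\delta\Big(\frac1{81}-12\kappa\Big)-14\delta-O(1/T).$$
We have $1/81-12\kappa>1/160$. So if $\delta$ is below an absolute constant and $T$ is large, the right side is at least $\kappa\sqrt\delta/200$. The weights on the left sum to $1+\kappa^2<2$. Hence some node has $J_{j,\pi}-J_j^{\rm opt}\ge\kappa\sqrt\delta/400$. ∎

## Appendix C: Proof of Theorem 3

The argument follows Appendix A, with the next lemma in place of Lemma 7.

**Lemma 10.** *Under the conditions of Theorem 3, $\mathbb EZ_\beta(j)\le\mu_j+\beta/2$ for every $j$ and every choice of packet $0$.*

We begin with two standard facts about an NBU variable with mean $m$. Integrating Definition 2 over $w$ gives
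$$\Phi(t):=\int_t^\infty\bar F(y)\,dy\le m\bar F(t).\tag{14}$$
Thus $\Phi'\le-\Phi/m$ almost everywhere, and $\Phi(t)\le m\exp(-t/m)$. For $t\ge m$, we also have $m\bar F(t)\le\Phi(t-m)$. Therefore
$$R(t)\ge t/m-1\qquad\text{for all }t\ge0.\tag{15}$$

Next, fix $j$. For a link $e$, let $D^0_e$ be the value of $D_j$ when $W_e$ is set to $0$. Let $D_e^0+S_e$ be its value when $e$ is deleted, where $S_e\in[0,\infty]$. Both $D_e^0$ and $S_e$ depend only on the other weights, and
$$D_j=D_e^0+\min\{W_e,S_e\}.$$
If $e$ lies on some shortest path to $j$, then $W_e\le S_e$. If $W_e<S_e$, then $e$ lies on every shortest path. The latter fact gives
$$\sum_e\mathbb E[W_e;\,W_e<S_e]\le\mu_j.\tag{16}$$

**Lemma 11.** *If every $X_e$ is NBU with $m_e\le\ell$, then $\sigma_j^2\le4\ell\mu_j$.*

*Proof.* Let $W$ be NBU with mean $m$. Fix $s\in(0,\infty]$, and put $Y=\min\{W,s\}$ and $q=\mathbb P\{W<s\}$. Let $Y'$ be an independent copy of $Y$. Since $Y'>Y$ forces $W<s$,
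$$\operatorname{Var}Y=\mathbb E\big[((Y'-Y)^+)^2\big]\le q\,\mathbb EY^2 .$$
By (14),
$$\mathbb EY^2=2\int_0^s\!\int_t^s\bar F(y)\,dy\,dt\le2m\,\mathbb EY .$$

We claim that $q\,\mathbb EY\le2\,\mathbb E[W;W<s]$. This is clear for $s=\infty$. For $0\le y\le s'<s<\infty$, the NBU property gives $\bar F(y)\bar F(s'-y)\ge\bar F(s')\ge1-q$. Hence $\bar F(y)+\bar F(s'-y)\ge2\sqrt{1-q}$. Integrating over $y$ and letting $s'\uparrow s$ gives $\mathbb EY\ge s\sqrt{1-q}$. Therefore
$$\mathbb E[W;W<s]=\mathbb EY-s(1-q)\ge\big(1-\sqrt{1-q}\big)\mathbb EY\ge\tfrac q2\,\mathbb EY,$$
as claimed. It follows that $\operatorname{Var}Y\le4m\,\mathbb E[W;W<s]$, which also holds trivially for $s=0$.

The Efron–Stein inequality [17] states that a square-integrable function $f$ of independent variables $(W_e)$ satisfies $\operatorname{Var}f\le\sum_e\mathbb E\operatorname{Var}(f\mid W_{e'},\,e'\ne e)$. Applying it to $D_j$ and using (16),
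$$\sigma_j^2\le\sum_e4m_e\,\mathbb E[W_e;W_e<S_e]\le4\ell\mu_j.\qquad∎$$

*Proof of Lemma 10.* We use the shifted system and the notation of the proof of Lemma 7. The inequality $d_1>\beta$ and the bounds (9) and (10) were derived without (2). Let $e=(u,v)$ and $Z_\beta(u)\le t<\tau_e$.

*Case 1: $W_e\le\beta$.* By (10) and $d_1>\beta$,
$$R_e(\min\{z_1,\beta\})\le H_e(t)<\zeta_e .$$
By (7), $\min\{z_1,\beta\}<W_e\le\beta$, and so $z_1<W_e$.

*Case 2: $W_e>\beta$.* Since $\beta\ge m_e$, (15) and (9) give, for $k<p$,
$$R_e(d_k)\ge\frac{d_k-\beta}{m_e}\ge\frac{z_k-z_{k+1}}{m_e}.$$
Also $R_e(z_p)\ge z_p/m_e-1$. The sum in (10) telescopes, giving $\zeta_e>z_1/m_e-1$. Thus $z_1<m_e(\zeta_e+1)$.

Together, the two cases give
$$Z_\beta(v)\le Z_\beta(u)+W_e+m_e(\zeta_e+1)\mathbf 1\{W_e>\beta\}.$$
Sum this along a shortest path to $j$. A link of that path with $W_e>\beta$ has $S_e>\beta$, and $S_e$ is independent of $\zeta_e$. Hence
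$$\mathbb EZ_\beta(j)\le\mu_j+\sum_e\mathbb P\{S_e>\beta\}\,m_e\,\mathbb E[\zeta_e+1;\,W_e>\beta].\tag{17}$$

Let $\rho=3+\ln n$ and $\eta=(\rho+2)\exp(-\rho)$, so that $\eta\le5\exp(-3)<1/4$. By (7) and (15), $W_e>\beta$ implies $\zeta_e>R_e(\beta)\ge\rho$. Thus
$$\mathbb E[\zeta_e+1;\,W_e>\beta]\le\eta .$$
By (15) again, $W_e\le m_e(\zeta_e+1)$. Hence $\mathbb E[W_e;W_e\le\beta]\ge(1-\eta)m_e$. Then (16) gives
$$(1-\eta)\sum_e\mathbb P\{S_e>\beta\}\,m_e\le\mu_j .$$
The sum in (17) is therefore at most
$$\frac{\eta\,\mu_j}{1-\eta}\le\frac43\exp(-3)\,\ell\,(5+\ln n)\le\frac\beta2.\qquad∎$$

*Proof of Theorem 3.* The variance bound is Lemma 11. It gives $\sigma_j\le\bar\sigma:=2\ell\sqrt n$, and the stated spacing is $L=4\beta+3\sqrt{\beta\bar\sigma}$. By Lemma 10, Lemma 8 applies with $\varepsilon=\beta/2$. As in the proof of Lemma 5, we obtain $\mathbb EA_{j,P_L}(x)\le a(x)+\mu_j+\Gamma$, where
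$$\Gamma=L+\beta+\frac{8\beta\bar\sigma}{L}\le5\beta+6\sqrt{\beta\bar\sigma}\le5\ell(4+\ln n)+9\ell\,n^{1/4}\sqrt{4+\ln n}.$$
The proof of (3) used only Lemma 4 and a bound of this form. It therefore gives $\mathrm{Gap}_j(P_L)\le\Gamma$ for all $j$. ∎
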